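# A SHORT PROOF OF TWO SUBDIFFERENTIAL FORMULAS FOR CONVEX INTEGRAL FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider normal convex integrands on a separable Banach space which are integrable along every bounded measurable function. First we prove an extension result for linear functionals on simple functions, using the Baire, Hahn–Banach and scalar Radon–Nikodym theorems. From it we obtain, in a few lines, Papageorgiou's formula for the ε-subdifferential of an integral over a σ-finite measure space. Then, for a probability space and a separable dual, we derive from the same result his theorem that conditional expectation commutes with subdifferentiation at bounded functions measurable for the conditioning σ-field.

*2020 Mathematics Subject Classification.* 49J52, 46N10, 28B20.

*Key words and phrases.* Normal convex integrand, ε-subdifferential, simple function, Hahn–Banach theorem, conditional expectation.

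## 1. INTRODUCTION

Optimality conditions in stochastic programming and in economic theory often require a subgradient of an average $\Phi(x)=\int_\Omega\varphi(\omega,x)\,d\mu(\omega)$ to be written as an average of subgradients of the convex functions $\varphi(\omega,\cdot)$. For an ε-subgradient, the error ε has to be distributed over Ω as well. When decisions depend on partial information, a conditional expectation takes the place of the average.

The first result of this kind, for sublinear integrands, is due to Strassen [15]. Convex integrands were treated by Ioffe–Levin [8] and Rockafellar [13], ε-subdifferentials in $\mathbb R^n$ by Hiriart-Urruty [7], and conditional expectations by Bismut [1] and Rockafellar–Wets [14]. In a separable Banach space, Papageorgiou [9] proved two principal results: the ε-subdifferential formula [9, Theorem 3] and the commutation theorem [9, Theorem 9]. His proof of the first uses the conjugation theorem for integral functionals in Castaing–Valadier [2], Mackey continuity and measurable selection. His proof of the second uses directional derivatives, support functions and the Ioffe–Levin description of subgradients in $L^\infty(\Omega,X)^*$.

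Later proofs, designed for other or more general settings, also rest on substantial theory. Correa–Hantoute–Pérez-Aros [3, Theorems 2 and 3] take weak\* limits of nets in $(L^\infty)^*$ and separate off their singular parts. Garrido–Pérez-Aros–Vilches [5, Theorem 6.9] combine a chain rule with the duality theory of integral functionals on $L^\infty$. For conditional expectations in $\mathbb R^n$, Pennanen–Perkkiö [10, Corollary 11] use the Yosida–Hewitt decomposition and the interchange of infimum and integral. For $\varepsilon=0$, Dentcheva–Ruszczyński [4, Section 3] use a lattice-valued Hahn–Banach theorem, vector measures and measurable selection.

The purpose of this note is to prove both theorems of [9], under all the hypotheses allowed there, by one elementary argument. The argument involves no conjugate functions, dual of $L^\infty$, weak compactness, vector measures or selection theorem. The formulas are known, and our contribution is the proof.

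Its starting point is Strassen's idea of extending a functional from the constants to the simple functions and then taking densities. That argument is built on an integrable Lipschitz bound for the extended functional, which is not available in advance when $\varepsilon>0$. We replace the bound by two observations. Scaling the test function makes the error ε disappear from the proof of countable additivity. The error function is then a supremum of countably many scalar functions, and its integrability gives the missing Lipschitz bound afterwards.

Section 2 fixes the notation and the single hypothesis (H) that we use. Section 3 contains the extension result. In section 4 we apply it to the constant functions, and in section 5 to the simple functions measurable for a sub-σ-field.

## 2. PRELIMINARIES

Let $(\Omega,\Sigma,\mu)$ be a σ-finite measure space with $\mu(\Omega)>0$. Completeness is not required. Let $X$ be a separable real Banach space, and fix a countable dense $\mathbb Q$-linear subspace $D\subseteq X$. By $\mathcal S$ we denote the vector space of *simple* functions, that is, measurable maps $\Omega\to X$ with finitely many values. It contains the constants.

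The space $L^1(\Omega,X^*_{w^*})$ consists of the maps $v:\Omega\to X^*$ such that $(v(\cdot),y)$ is measurable for each $y\in X$ and $\|v(\cdot)\|$ is integrable. Their integrals are defined by $(\int_A v\,d\mu,y)=\int_A(v(\omega),y)\,d\mu$. The integral of a multifunction with values in $X^*$ is the set of integrals of its a.e. selectors in this space.

A *normal convex integrand* is a $\Sigma\otimes B(X)$-measurable function $\varphi:\Omega\times X\to\mathbb R\cup\{+\infty\}$ such that each $\varphi(\omega,\cdot)$ is proper, convex and lower semicontinuous. We put
$$I_\varphi(u)=\int_\Omega\varphi(\omega,u(\omega))\,d\mu,\qquad \Phi(x)=\int_\Omega\varphi(\omega,x)\,d\mu,$$
with the value $+\infty$ if the positive part is not integrable. For a convex function $g$ finite at $x$ and for $\varepsilon\ge0$,
$$\partial_\varepsilon g(x)=\{x^*\in X^*:(x^*,y)\le g(x+y)-g(x)+\varepsilon\ \text{ for all }y\in X\},$$
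and $\partial g=\partial_0g$. Our hypothesis is

**(H)** $\quad\varphi(\cdot,u(\cdot))\in L^1(\Omega)$ for every $u\in L^\infty(\Omega,X)$.

The assumptions of both theorems of [9] imply (H). Both require $\operatorname{dom}I_\varphi=L^\infty(\Omega,X)$, which makes the positive part of $\varphi(\cdot,u(\cdot))$ integrable. The negative part is controlled as follows.

- In [9, Theorem 3] there is $v^*\in L^1(\Omega,X^*_{w^*})$ with $\int_\Omega\varphi^*(\omega,v^*(\omega))\,d\mu<\infty$, where $\varphi^*$ is the convex conjugate. Then $\varphi(\omega,u(\omega))\ge-\|u\|_\infty\|v^*(\omega)\|-\varphi^*(\omega,v^*(\omega))^+$ a.e.
- In [9, Theorem 9] the integrand is *quasi-integrable*: $\inf_{\|y\|\le n}\varphi(\cdot,y)$ is integrable for every $n$.

We call an integrand $f$ *centered* if $f(\cdot,0)=0$. If $\varphi$ satisfies (H) and $x\in L^\infty(\Omega,X)$, we center $\varphi$ at $x$ by setting
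$$f(\omega,y)=\varphi(\omega,x(\omega)+y)-\varphi(\omega,x(\omega)),$$
with $f(\omega,\cdot)=0$ on the null set where $\varphi(\omega,x(\omega))=+\infty$. This is again a normal convex integrand satisfying (H). For almost every ω we have $\partial_\varepsilon f(\omega,0)=\partial_\varepsilon\varphi(\omega,x(\omega))$ for all $\varepsilon\ge0$.

Finally, we use the algebraic Hahn–Banach theorem in its convex form [11, Theorem III.5]. If $p$ is a real-valued convex function on a real vector space, then every linear functional dominated by $p$ on a subspace has a linear extension dominated by $p$ everywhere.

## 3. EXTENSION OF DOMINATED FUNCTIONALS

We begin with two lemmas. The first is the elementary countable case of the rule for interchanging supremum and integral (cf. [6, Theorem 2.2]).

**Lemma 1.** *Let $T\subseteq X$ be nonempty and countable, and let $h(\cdot,y)$ be integrable for each $y\in T$. If $\int_\Omega h(\omega,u(\omega))\,d\mu\le C<\infty$ for every simple $u$ with values in $T$, then $\sup_{y\in T}h(\cdot,y)$ is integrable and its integral is at most $C$.*

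*Proof.* Write $T=\{y_1,y_2,\dots\}$. Let $u_n(\omega)$ be the first of $y_1,\dots,y_n$ at which $\max_{k\le n}h(\omega,y_k)$ is attained. Then $u_n$ is simple, and the integrable functions $h(\cdot,u_n(\cdot))$ increase to the supremum. Apply the monotone convergence theorem. □

Majorants like the one in the next lemma go back to Ioffe–Levin [8] and Rockafellar [12].

**Lemma 2.** *If $f$ is a centered normal convex integrand satisfying* (H), *then there are $r>0$ and $0\le M\in L^1(\Omega)$ such that, for almost every ω, the function $f(\omega,\cdot)$ is finite and continuous on $X$ and*
$$f(\omega,y)\le M(\omega)\qquad\text{for }\|y\|<r. \tag{1}$$

*Proof.* Consider the sets
$$C_n=\Big\{u\in L^\infty(\Omega,X):\int_\Omega f(\omega,\pm u(\omega))^+\,d\mu\le n\ \text{ for both signs}\Big\}.$$
They are convex and symmetric, they are closed by Fatou's lemma, and they cover $L^\infty(\Omega,X)$ by (H). By Baire's theorem one of them has an interior point, and hence contains a ball $\{\|u\|_\infty<r\}$. Lemma 1 with $T=\{y\in D:\|y\|<r\}$ shows that $M=\sup_{y\in T}f(\cdot,y)\ge0$ is integrable.

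For almost every ω, $M(\omega)$ is finite and $f(\omega,\cdot)$ is finite on $D$. Fix such an ω. Lower semicontinuity gives (1). Every point of $X$ is the midpoint of a point of $D$ and a point of norm less than $r$, so $f(\omega,\cdot)$ is finite everywhere. A finite convex function which is bounded above on a ball is continuous. □

Both theorems will follow from the next result.

**Proposition 3.** *Let $f$ be a centered normal convex integrand satisfying* (H), *and let $\varepsilon\ge0$. If $\ell$ is a linear functional on a subspace $V\subseteq\mathcal S$ and $\ell\le I_f+\varepsilon$ on $V$, then there are $v\in L^1(\Omega,X^*_{w^*})$ and $0\le e\in L^1(\Omega)$ such that*
$$\int_\Omega e\,d\mu\le\varepsilon,\qquad v(\omega)\in\partial_{e(\omega)}f(\omega,0)\ \text{ a.e.},\qquad \ell(u)=\int_\Omega(v(\omega),u(\omega))\,d\mu\ \text{ for }u\in V.$$

*Proof.* By the Hahn–Banach theorem, $\ell$ extends to a linear functional $L$ on $\mathcal S$ with
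$$L(u)\le I_f(u)+\varepsilon\qquad(u\in\mathcal S). \tag{2}$$

*The densities.* Fix $y\in X$ and apply (2) to $u=\pm t\chi_Ay$, where $A\in\Sigma$ and $t>0$. Since $f$ is centered,
$$|L(\chi_Ay)|\le\frac1t\int_A\max\{f(\omega,ty),f(\omega,-ty)\}\,d\mu+\frac\varepsilon t. \tag{3}$$
If $A_n\downarrow\emptyset$, then (3) gives $\limsup_n|L(\chi_{A_n}y)|\le\varepsilon/t$ for every $t>0$, so $L(\chi_{A_n}y)\to0$. Likewise $L(\chi_Ay)=0$ if $\mu(A)=0$. Thus the additive set function $A\mapsto L(\chi_Ay)$ is a finite signed measure, absolutely continuous with respect to μ. Let $g_y\in L^1(\Omega)$ be its density.

We have $g_{y+z}=g_y+g_z$ a.e. for each pair $y,z$. Since $D$ is countable, after a change on one null set the map $y\mapsto g_y(\omega)$ is additive on $D$, hence $\mathbb Q$-linear, for every ω.

*The error function.* If $u$ is simple with values in $D$, then
$$\int_\Omega\big[g_{u(\omega)}(\omega)-f(\omega,u(\omega))\big]\,d\mu=L(u)-I_f(u)\le\varepsilon.$$
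By Lemma 1, the function
$$e(\omega)=\sup_{y\in D}\,[g_y(\omega)-f(\omega,y)] \tag{4}$$
is integrable and $\int_\Omega e\,d\mu\le\varepsilon$. Taking $y=0$ shows that $e\ge0$.

*The selector.* By (1) and (4), for almost every ω we have $g_y(\omega)\le M(\omega)+e(\omega)<\infty$ whenever $y\in D$ and $\|y\|<r$. By $\mathbb Q$-linearity, $y\mapsto g_y(\omega)$ is Lipschitz on $D$ with constant $(M(\omega)+e(\omega))/r$. So it extends to a functional $v(\omega)\in X^*$ whose norm is at most this constant. Put $v=0$ on the exceptional null set.

Each $(v(\cdot),y)$ is a pointwise limit of measurable functions, so $v\in L^1(\Omega,X^*_{w^*})$. For almost every ω, the inequality $(v(\omega),y)\le f(\omega,y)+e(\omega)$ holds on $D$ by (4), and on $X$ by the continuity of $f(\omega,\cdot)$. This means that $v(\omega)\in\partial_{e(\omega)}f(\omega,0)$.

Finally, fix $A\in\Sigma$. The linear functional $y\mapsto L(\chi_Ay)$ is continuous, because (1) and (2) bound it above on a ball. It agrees with $\int_Av\,d\mu$ on $D$, and therefore on $X$. By linearity, $L(u)=\int_\Omega(v(\omega),u(\omega))\,d\mu$ for all $u\in\mathcal S$. □

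*Remark.* Assembling a functional from scalar densities on a countable rational subspace is a classical device. It is also used in the last step of the proof of [3, Theorem 2].

## 4. THE ε-SUBDIFFERENTIAL OF Φ(·)

Let $\mathcal L^1_+(\varepsilon)$ be the set of nonnegative integrable functions on Ω with integral ε. By section 2, the following theorem contains [9, Theorem 3].

**Theorem 4.** *If $\varphi$ is a normal convex integrand satisfying* (H), *then for all $x\in X$ and $\varepsilon\ge0$,*
$$\partial_\varepsilon\Phi(x)=\bigcup_{\varepsilon(\cdot)\in\mathcal L^1_+(\varepsilon)}\int_\Omega\partial_{\varepsilon(\omega)}\varphi(\omega,x)\,d\mu(\omega).$$

*Proof.* We may assume that $x=0$ and that $\varphi$ is centered. The inclusion ⊇ follows by integrating $(v(\omega),y)\le\varphi(\omega,y)+\varepsilon(\omega)$.

Conversely, let $x^*\in\partial_\varepsilon\Phi(0)$. Then $\ell(y)=(x^*,y)$ satisfies $\ell\le I_\varphi+\varepsilon$ on the space $V$ of constant functions. Proposition 3 gives $v$ and $e$ with
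$$\int_\Omega v\,d\mu=x^*,\qquad \int_\Omega e\,d\mu\le\varepsilon,\qquad v(\omega)\in\partial_{e(\omega)}\varphi(\omega,0)\ \text{ a.e.}$$
Choose $k\ge0$ with $\int_\Omega k\,d\mu=1$, and put $\varepsilon(\cdot)=e+(\varepsilon-\int_\Omega e\,d\mu)k$. This function belongs to $\mathcal L^1_+(\varepsilon)$ and majorizes $e$, so $v(\omega)\in\partial_{\varepsilon(\omega)}\varphi(\omega,0)$ a.e. □

*Remark.* (1) Take $M$ and $r$ for the integrand centered at $x$. By (1), every selector $v$ of $\partial_{\varepsilon(\cdot)}\varphi(\cdot,x)$ satisfies $\|v(\omega)\|\le(M(\omega)+\varepsilon(\omega))/r$ a.e. So the formula is unchanged if all Gelfand integrable selectors are admitted.

(2) The conjugation formula [9, Proposition 2], on which the original proof was based, is now a consequence. If $\Phi^*(x^*)<\infty$, apply Theorem 4 at $x=0$ with $\varepsilon=\Phi(0)+\Phi^*(x^*)$. This gives $v$ with $\int_\Omega v\,d\mu=x^*$ and $\varphi^*(\omega,v(\omega))\le\varepsilon(\omega)-\varphi(\omega,0)$ a.e. Hence $\int_\Omega\varphi^*(\omega,v(\omega))\,d\mu\le\Phi^*(x^*)$. The Young–Fenchel inequality gives the reverse inequality for every $v$ with integral $x^*$, whether or not $\Phi^*(x^*)$ is finite.

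## 5. CONDITIONAL EXPECTATION AND SUBDIFFERENTIATION

Now let μ be a probability measure and $\Sigma_0\subseteq\Sigma$ a sub-σ-field. We recall the two notions needed to state the theorem.

A *conditional expectation* $\psi=E^{\Sigma_0}\varphi$ of a normal convex integrand $\varphi$ is a $\Sigma_0$-normal convex integrand such that
$$\int_A\psi(\omega,u(\omega))\,d\mu=\int_A\varphi(\omega,u(\omega))\,d\mu\qquad\text{for all }A\in\Sigma_0,\ u\in L^\infty(\Sigma_0,X). \tag{5}$$
In the quasi-integrable setting of [9, Theorem 9] it exists and is unique up to a null set (Thibault [16]). We use only (5).

Next, suppose that $X^*$ is separable. A multifunction $F$ with nonempty closed values in $X^*$ is *measurable* if $d(z^*,F(\cdot))$ is measurable for every $z^*\in X^*$. Let $S^1_F$ be its set of Bochner integrable selectors. If $F$ is measurable and integrably bounded, then $E^{\Sigma_0}F$ is defined as the a.e. unique $\Sigma_0$-measurable multifunction with nonempty closed values whose $\Sigma_0$-measurable integrable selectors form the $L^1$-closure of $\{E^{\Sigma_0}v:v\in S^1_F\}$ (Hiai–Umegaki [6, Theorem 5.1]).

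Part (b) of the next theorem contains [9, Theorem 9].

**Theorem 5.** *Let μ be a probability measure and $\varphi$ a normal convex integrand satisfying* (H). *Let $\psi=E^{\Sigma_0}\varphi$ be a conditional expectation of $\varphi$, and let $x\in L^\infty(\Sigma_0,X)$.*

(a) *A function $w\in L^1(\Sigma_0,X^*_{w^*})$ satisfies $w(\omega)\in\partial\psi(\omega,x(\omega))$ a.e. if and only if there is $v\in L^1(\Omega,X^*_{w^*})$ with $v(\omega)\in\partial\varphi(\omega,x(\omega))$ a.e. and $\int_Av\,d\mu=\int_Aw\,d\mu$ for all $A\in\Sigma_0$.*

(b) *If $X^*$ is separable, then $E^{\Sigma_0}\partial\varphi(\omega,x(\omega))=\partial E^{\Sigma_0}\varphi(\omega,x(\omega))$ a.e.*

*Proof.* By (5), $\psi$ satisfies (H) on $(\Omega,\Sigma_0,\mu)$. Centering both integrands at $x$ preserves (5). So we may assume that $x=0$ and that both are centered, and then Lemma 2 applies to each of them. Write $F(\omega)=\partial\varphi(\omega,0)$ and $G(\omega)=\partial\psi(\omega,0)$.

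(a) Suppose that $w(\omega)\in G(\omega)$ a.e. On the space $V$ of $\Sigma_0$-measurable simple functions,
$$\ell(u):=\int_\Omega(w(\omega),u(\omega))\,d\mu\le I_\psi(u)=I_\varphi(u).$$
Apply Proposition 3 with $\varepsilon=0$. Then $e=0$ a.e., so $v$ is a selector of $F$. Taking $u=\chi_Ay$ gives $\int_Av\,d\mu=\int_Aw\,d\mu$ for $A\in\Sigma_0$.

Conversely, suppose that such a $v$ exists. For $A\in\Sigma_0$ and $y\in D$,
$$\int_A(w(\omega),y)\,d\mu=\int_A(v(\omega),y)\,d\mu\le\int_A\varphi(\omega,y)\,d\mu=\int_A\psi(\omega,y)\,d\mu.$$
Hence, for almost every ω, $(w(\omega),y)\le\psi(\omega,y)$ for all $y\in D$. By continuity this holds for all $y\in X$, so $w(\omega)\in G(\omega)$.

(b) We first check that $F$ and $G$ are multifunctions of the kind described above. By Lemma 2, outside a null set $F(\omega)$ is nonempty, closed and bounded in norm by $M(\omega)/r$. On that null set we put $F=\{0\}$. Let $B^*$ be the closed unit ball of $X^*$. For $\rho>0$, the sum rule for two continuous convex functions gives $F(\omega)+\rho B^*=\partial(\varphi(\omega,\cdot)+\rho\|\cdot\|)(0)$. Therefore, outside the null set,
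$$d(z^*,F(\omega))=\inf\{\rho\in\mathbb Q,\ \rho>0:\ (z^*,y)\le\varphi(\omega,y)+\rho\|y\|\ \text{ for all }y\in D\},$$
which is measurable in ω. The same argument shows that $G$ is $\Sigma_0$-measurable, with nonempty closed values.

Since $X^*$ is separable, $L^1(\Omega,X^*_{w^*})$ is the Bochner space $L^1(\Omega,X^*)$. So (a) says that $\{E^{\Sigma_0}v:v\in S^1_F\}$ is exactly the set of $\Sigma_0$-measurable integrable selectors of $G$. This set is closed in $L^1$, because $G$ has closed values. Thus $G$ has the defining property of $E^{\Sigma_0}F$. □

*Remark.* The norm continuity of $I_\varphi$ at a point, which is assumed in [9, Theorem 9], was not needed. Obtaining conditional formulas by extension from the $\Sigma_0$-measurable functions is not a new idea; see, for example, [4, Theorem 3.1], where a lattice-valued operator is extended.
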